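# Stay With the Flow: When Schrödinger Bridges Remain Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The GMMflow policies of Rapakoulias et al. steer one Gaussian Mixture Model (GMM) to another along a path of GMMs, usually at suboptimal cost. We ask when the *optimal* path consists of GMMs, allowing all mixture parameters to depend arbitrarily on time. For positive noise and in every dimension, we prove that a Schrödinger bridge has GMM marginals at uncountably many times if and only if both of its potentials are finite sums of Gaussian functions. The bridge is then exactly a GMMflow policy, so no richer mixture parametrization solves any additional instance exactly. These instances are dense, but they include no bridge from a Gaussian to a non-Gaussian mixture, and the usual linear program can miss their solution. For zero noise, we prove that the Wasserstein geodesic between two GMMs either comes from an affine map or is a GMM at only finitely many times. On the line, a non-affine geodesic is a GMM at no intermediate time.

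## 1 Introduction and Background

Moving one distribution onto another at least cost is a basic task in generative modeling and in the control of ensembles. Given densities $\rho_0,\rho_1$ on $\mathbb R^d$ and a noise level $\epsilon\ge0$, the *Schrödinger Bridge* (SB) problem is

$$
\min_u\ \mathbb E\int_0^1|u_t(x_t)|^2\,dt\quad\text{s.t.}\quad dx_t=u_t(x_t)\,dt+\sqrt\epsilon\,dw,\quad x_0\sim\rho_0,\quad x_1\sim\rho_1. \tag{1}
$$

For $\epsilon=0$ this is dynamic optimal transport. We write $u^*$ for the optimal policy and $\rho_t^*$ for its marginals.

Between two Gaussians, $\rho_t^*$ stays Gaussian. Rapakoulias et al. (2025) use this to build feasible policies between GMMs. They join pairs of components by Gaussian bridges and mix the bridges with constant weights, which are chosen by a linear program. Subsequent work estimates the suboptimality of this construction (Ganguly et al., 2026; Huang, 2026).

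The construction makes two restrictions at once. It keeps the marginals in the class of GMMs, and it prescribes how the components move. One could drop the second restriction and let components split, exchange mass, or follow paths that are not bridges. This suggests the following question.

> *For which endpoints does the optimal flow consist of Gaussian mixtures? When it does, must it be one of the flows of Rapakoulias et al.?*

The hypothesis concerns only the marginals. For $d\ge2$ these determine the drift only through an elliptic equation, so there is no evident reason for the drift to be a mixture of affine laws. Our **main contributions** are as follows.

1. For $\epsilon>0$, we classify the optimal flows that consist of GMMs, in all dimensions and for arbitrary covariances. Every such flow is a GMMflow, and its component plan is identified by a rank-one condition.
2. We show that these exactly solvable instances are dense, and we give a sharp restriction on their numbers of components.
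3. For $\epsilon=0$, we show that a non-affine Wasserstein geodesic meets the class of GMMs only finitely often, and for $d=1$ only at its endpoints.
4. We show that for $\epsilon>0$ no fixed finite number of times suffices for the classification, and that the linear program can select the wrong plan.

## 2 Preliminaries

A GMM has finitely many distinct components, positive weights, and positive definite covariances. Distinct Gaussian densities are linearly independent, so this representation is unique. Throughout, $\rho_0$ and $\rho_1$ are GMMs with $N_0$ and $N_1$ components and weights $\alpha_0^i$ and $\alpha_1^j$.

A *Gaussian function* is $e^q$, where $q$ is a real polynomial of degree at most two. It need not be integrable.

### 2.1 Schrödinger Potentials

Let $\epsilon>0$. Write $P_t$ for convolution with $\mathcal N(0,\epsilon tI)$ and $p(x,y)$ for the kernel of $P_1$. We use the following standard facts (Léonard, 2014; Nutz, 2021).

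The optimal process is unique. Its endpoint coupling has density
$$\pi^*(x,y)=f(x)\,p(x,y)\,g(y)$$
for positive functions $f,g$, called the *potentials*, and it is the only coupling of $\rho_0,\rho_1$ of this form. Moreover,

$$
\hat\varphi_t=P_tf,\qquad \varphi_t=P_{1-t}g,\qquad \rho_t^*=\varphi_t\hat\varphi_t,\qquad u_t^*=\epsilon\nabla\log\varphi_t. \tag{2}
$$

For $\epsilon=0$, $\rho_t^*$ is the image of $\rho_0$ under $(1-t)\,\mathrm{id}+tT$, where $T$ is the Brenier map.

### 2.2 Mixture Policies

Let $(\rho_{t|ij},u_{t|ij})$ solve (1) between component $i$ of $\rho_0$ and component $j$ of $\rho_1$. For $\epsilon>0$, its potentials $f_{ij},g_{ij}$ are Gaussian functions.

A *plan* is a nonnegative matrix $\lambda$ with row sums $\alpha_0^i$ and column sums $\alpha_1^j$. By Theorem 1 of Rapakoulias et al. (2025), every plan gives a feasible flow and policy

$$
\rho_t^\lambda=\sum_{i,j}\lambda_{ij}\rho_{t|ij},\qquad 
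u_t^\lambda=\frac1{\rho_t^\lambda}\sum_{i,j}\lambda_{ij}\rho_{t|ij}\,u_{t|ij}. \tag{3}
$$

## 3 Optimal Flows of Mixture Models

Let $\mathcal T\subset[0,1]$ be the set of times at which $\rho_t^*$ is a GMM. Let $\mathcal T_K$ be the set of times at which it is a GMM with at most $K$ components.

### 3.1 Positive Noise

**Theorem 1.** *Let $\epsilon>0$ and $d\ge1$. The following are equivalent.*

- *(a) $\mathcal T_K$ is infinite for some $K$. (This holds whenever $\mathcal T$ is uncountable.)*
- *(b) Both $f$ and $g$ are finite sums of Gaussian functions.*
- *(c) The policy $u^\lambda$ is optimal for some plan $\lambda$.*
- *(d) $\mathcal T=[0,1]$.*

*Moreover, $u^\lambda$ is optimal if and only if*

$$
\sum_{i,j}\lambda_{ij}f_{ij}(x)g_{ij}(y) \tag{4}
$$

*is the product of a function of $x$ and a function of $y$. At most one plan has this property.*

The substance of the theorem is (a)$\Rightarrow$(b). It shows that constant weights, components that are Gaussian bridges, and the feedback (3) are all forced once the optimal marginals are mixtures.

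The last condition is a finite test. After proportional functions among the $f_{ij}$, and among the $g_{ij}$, are identified, it says that the coefficient matrix of (4) has rank one.

The proof continues the bridge to times outside $[0,1]$. The mixture parameters are algebraic functions of time, and the tails of the potentials reveal a time at which a component degenerates while $\hat\varphi$ stays regular. At that time either $\varphi$ splits into smaller pieces, or it is a Gaussian times a polynomial in some direction. Both cases allow an induction.

**Corollary 1.** *If the conditions of Theorem 1 hold, then*
$$N_1\le\tfrac14(N_0+1)^2\qquad\text{and}\qquad N_0\le\tfrac14(N_1+1)^2 .$$
*In particular, from a Gaussian to a non-Gaussian GMM, every policy whose marginals are GMMs is strictly suboptimal.*

**Corollary 2.** *For each $\epsilon>0$, the pairs of GMMs satisfying the conditions of Theorem 1 are dense, in the 2-Wasserstein distance, among all pairs of laws with finite second moments.*

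### 3.2 Zero Noise

Without noise the class of solvable instances is much smaller. No bound on the number of components is needed in this case.

**Theorem 2.** *Let $\epsilon=0$.*

- *(i) If $T$ is affine, then $\mathcal T=[0,1]$ and some $u^\lambda$ is optimal.*
- *(ii) If $T$ is not affine, then $\mathcal T$ is finite.*
- *(iii) If $T$ is not affine and $d=1$, then $\mathcal T=\{0,1\}$.*

Thus, for every $\epsilon\ge0$, the optimal flow consists of GMMs exactly when the family (3) contains the optimal policy. All proofs are in Appendix A.

## 4 Related Work

Chen et al. (2019) and Delon and Desolneux (2020) introduced componentwise transport of GMMs because Wasserstein interpolation need not preserve the class. The latter observe that the optimal *coupling* can be a possibly degenerate GMM only if $T$ is affine. Theorem 2 draws the same conclusion from the interpolants, where the argument based on the support of the coupling is unavailable.

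The closest work is Huang (2026). It proves that at zero noise the particular policy (3) can be optimal only in the affine case. At positive noise it gives asymptotics for the error under small noise or large separation, and two-sided bounds. Ganguly et al. (2026) study the gain from Markovian projection, and Del Moral et al. (2026) prove optimality among bridges that respect the components. These results evaluate the componentwise construction, whereas Theorems 1 and 2 cover every flow of GMMs. Theorem 1 also decides exact optimality at each fixed positive noise level.

Explicit bridges with mixture potentials appear in Gushchin et al. (2023), Korotin et al. (2024) and Huang (2026). The implication (b)$\Rightarrow$(c) is an elementary superposition in the same spirit, and our claim of novelty concerns its converse.

Theorem 2 uses the transcendence theorem of Ax (1971), together with the predimension argument familiar from Zilber (2005). Ax's theorem has recently been applied to a different question about GMMs, the finiteness of their sets of modes (Améndola and Rodriguez, 2026; Okuno, 2026).

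## 5 Examples

Let $d=1$ and $\epsilon>0$. Let $\pi^0$ be the optimal coupling of $\mathcal N(0,\sigma^2)$ with itself. Its correlation $r$ solves $\sigma^2(1-r^2)=\epsilon r$, and takes every value in $(0,1)$ as $\sigma$ varies.

Multiplying $\pi^0$ by a positive function of $x$ and a positive function of $y$ preserves the form $fpg$. The factor $e^{bx+ay}$ leaves the variance at time $t$ unchanged and moves the mean to

$$
\sigma^2\big(t+r(1-t)\big)(a+\kappa_tb),\qquad \kappa_t=\frac{1-t+rt}{t+r(1-t)}. \tag{5}
$$

The function $\kappa_t$ decreases strictly from $1/r$ to $r$.

**The linear program can miss the exact plan.** Take $\pi^*\propto\cosh x\,\cosh y\;\pi^0$. Then $\rho_0=\rho_1$ has four components, with means $\pm\sigma^2(1+r)$ and $\pm\sigma^2(1-r)$. By (5), the exact plan fixes the outer components and *swaps* the inner ones.

The cost of each component bridge is the squared difference of the means plus a common constant. The linear program, which minimizes the weighted sum of these costs, therefore returns the identity plan. By the uniqueness in Theorem 1, the resulting policy is strictly suboptimal.

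**Every finite set of times occurs.** Let $E\subset[0,1]$ be finite and contain $0$ and $1$. For small $\delta>0$, take
$$
\pi^*\propto(1+e^x)\Big(\sum_{s\in E}2\cosh(\kappa_sy)-\delta\Big)\pi^0 .
$$
This density is positive, and $\rho_t^*$ is a signed combination of Gaussians with a common variance. In the coordinate $a+\kappa_tb$, the two negative terms lie at $0$ and $\kappa_t$. The positive terms lie at $\pm\kappa_s$ and $\kappa_t\pm\kappa_s$ for $s\in E$.

If $t\in E$, both negative terms coincide with positive ones and are absorbed. If $t\notin E$, neither does, and linear independence shows that $\rho_t^*$ is not a GMM. Hence $\mathcal T=E$, in contrast with Theorem 2(iii).

**Corollary 1 is sharp.** Take $r^2$ irrational and
$$\pi^*\propto\Big(\sum_{k=1}^ne^{kx}\Big)\Big(\sum_{l=1}^me^{ly/r}\Big)\pi^0.$$
By (5), $N_0=m+n-1$ and $N_1=mn$. When $|m-n|\le1$, this gives $N_1=\lfloor(N_0+1)^2/4\rfloor$.

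## 6 Conclusion and Limitations

Constant-weight mixtures of Gaussian bridges account for every optimal flow that stays within the Gaussian mixtures. A more flexible parametrization may lower the cost on other instances, but it cannot attain their optimum.

The results concern exact optimality and the dynamics (1). We do not treat general linear priors or momentum bridges. Two finer questions remain open. For $\epsilon>0$, we do not exclude a countably infinite $\mathcal T$ along which the number of components diverges. For $\epsilon=0$ and $d\ge2$, we do not know whether the finite set in Theorem 2(ii) can contain an intermediate time.

## Appendix A Proofs

Sections A.1–A.3 prove a structure theorem for products of heat solutions. Sections A.4 and A.5 deduce Theorem 1 and its corollaries. In these sections we rescale space so that $\epsilon=1$. Section A.6 proves Theorem 2.

### A.1 Heat Pairs

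A *heat pair* on an open interval $\mathcal I$ consists of positive smooth functions on $\mathcal I\times\mathbb R^d$ satisfying
$$\partial_t\varphi+\tfrac12\Delta\varphi=0,\qquad \partial_t\hat\varphi-\tfrac12\Delta\hat\varphi=0.$$
By the representation theorem for positive solutions (Widder, 1944; Aronson, 1968), $\hat\varphi_t=P_{t-s}\hat\varphi_s$ and $\varphi_t=P_{s'-t}\varphi_{s'}$ whenever $s<t<s'$ lie in $\mathcal I$. This has two consequences.

**(H1)** Both functions are real-analytic in $(t,x)$ and entire in $x$. The Hessians of their logarithms are bounded below, locally uniformly in $t$. Indeed, up to Gaussian factors they are Laplace transforms of positive measures.

**(H2)** If each $\rho_t=\varphi_t\hat\varphi_t$ has all moments, then its mass is constant and its moments are polynomials in $t$. Indeed, $\rho_t$ is the mixture of Brownian bridge marginals with endpoint measure $\hat\varphi_s(x)\,\mathcal N(y;x,(s'-s)I)\,\varphi_{s'}(y)$.

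Call a heat pair *algebraic of size $K$* if

$$
\rho:=\varphi\hat\varphi=\sum_{k=1}^K\rho^k,\qquad \rho^k=w_k(t)\,\mathcal N\big(x;\mu_k(t),\Sigma_k(t)\big), \tag{A.1}
$$

where $w_k>0$, $\mu_k$ and $\Sigma_k\succ0$ are analytic on $\mathcal I$ and algebraic over $\mathbb R(t)$. We merge terms whose functions $(\mu_k,\Sigma_k)$ coincide, and put
$$A_k=\Sigma_k^{-1},\qquad q_k=-\tfrac12(x-\mu_k)^{\mathsf T}A_k(x-\mu_k).$$
A *Gaussian solution* of either heat equation is a solution that is a Gaussian function of $x$ at each time.

**Proposition 1.** *For every algebraic pair, $\varphi$ is a finite sum of Gaussian solutions on some subinterval.*

We will use the Appell transformation. For $c\in\mathbb R$ and $e=1+ct>0$, it replaces a pair by

$$
e^{-d/2}\exp\!\Big(\frac{c|x|^2}{2e}\Big)\varphi\Big(\frac te,\frac xe\Big),\qquad 
e^{-d/2}\exp\!\Big(\!-\frac{c|x|^2}{2e}\Big)\hat\varphi\Big(\frac te,\frac xe\Big). \tag{A.2}
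$$

Direct differentiation shows that this is again a heat pair. The transformation is invertible, and it preserves Gaussian solutions, algebraicity and size. The same is true of translations in time and space.

**Lemma 1.** *Let $\mathbb F$ be a field of meromorphic functions of one variable that contains the constants and is closed under differentiation. Let $E_1,\dots,E_n$ be nonzero functions with $E_i'/E_i\in\mathbb F$ and $E_i/E_j\notin\mathbb F$ for $i\ne j$. Then the $E_i$ are linearly independent over $\mathbb F$.*

*Proof.* Take a shortest relation $\sum a_iE_i=0$ with nonzero coefficients. Divide by $a_1E_1$ and differentiate. The resulting relation is shorter, so each of its terms vanishes. Then $a_2E_2/(a_1E_1)$ is constant, a contradiction. ∎

### A.2 A Singular Time at Which One Potential Is Regular

**Lemma 2.** *Consider an algebraic pair with $d\ge1$. After restricting $\mathcal I$, translating time and applying (A.2), we may arrange that $0\in\mathcal I$, that $\hat\varphi_0$ is bounded, and that some $A_{k_0}$ is a rational function with*
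$$A_{k_0}(t)=\frac{\Pi}{t_*-t}+O(1)\qquad(t\to t_*),$$
*where $t_*>0$ and $\Pi$ is a nonzero orthogonal projection.*

*Proof.* Restrict $\mathcal I$ so that any two $A_k$ agree either at all times or at none.

*Step 1: rescaling.* For $R\ge1$ set
$$U^R=R^{-2}\log\varphi(t,Rx),\qquad \hat U^R=R^{-2}\log\hat\varphi(t,Rx).$$
By (H1), both logarithms are at least $-C(1+|x|^2)$, locally uniformly in $t$. Since $\rho$ is bounded, they are also at most $C(1+|x|^2)$. Thus $U^R$ is locally bounded and semiconvex in $x$, hence locally Lipschitz in $x$, all uniformly in $R$. It solves
$$\partial_tU^R+\tfrac12|\nabla U^R|^2+\tfrac1{2R^2}\Delta U^R=0.$$
Mollifying in $x$ at scale $\delta$ changes $U^R$ by $O(\delta)$ and gives a function with time derivative $O(1/\delta)$. So the family is also equicontinuous in $t$. The same holds for $\hat U^R$.

Let $(U,\hat U)$ be any locally uniform subsequential limit as $R\to\infty$. By semiconvexity the gradients converge almost everywhere. Hence, in distributions,

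$$
\partial_tU=-\tfrac12|\nabla U|^2,\qquad \partial_t\hat U=\tfrac12|\nabla\hat U|^2,\qquad U+\hat U=-\tfrac12\min_k x^{\mathsf T}A_kx. \tag{A.3}
$$

Both limits vanish at $x=0$.

*Step 2: the limits are piecewise quadratic.* Let $O_k$ be the open set of $(t,x)$ where $x^{\mathsf T}A_kx<x^{\mathsf T}A_lx$ for all $A_l\ne A_k$. At each time the slices of these sets are cones, and their union is dense. Fix a nonempty $O_k$ and write $A=A_k$.

On $O_k$, the function $U=-\frac12x^{\mathsf T}Ax-\hat U$ is both semiconvex and semiconcave. So $v=\nabla U$ is locally Lipschitz in $x$. Since $\partial_tv+(v\cdot\nabla)v=0$, it is locally Lipschitz in $(t,x)$ and constant along the curves $\dot x=v$.

Let $H(t)$ be the symmetric solution of the Lyapunov equation $AH+HA=-\dot A-A^2$. Put $h=U-\frac12x^{\mathsf T}Hx$ and $\xi=\nabla h$. Adding the two differential equations in (A.3) gives

$$Ax\cdot\xi=0. \tag{A.4}$$

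Along the curves above, $\dot x=\xi+Hx$ and $\dot\xi=-\dot Hx-H\dot x$. Differentiating (A.4) along them gives

$$\xi^{\mathsf T}A\xi+\xi^{\mathsf T}Mx+x^{\mathsf T}Nx=0, \tag{A.5}$$

where the matrices $M,N$ depend only on $t$.

Fix $t$. By (A.4), $h(e^{sA}x)=h(x)$ for small $s$, and so $\xi(e^{sA}x)=e^{-sA}\xi(x)$. Work in an eigenbasis of $A$, with eigenvalues $a_i>0$. Evaluating (A.5) at $e^{sA}x$ yields
$$
\sum_ia_i\xi_i^2e^{-2a_is}+\sum_{i,j}M_{ij}\xi_ix_je^{(a_j-a_i)s}+\sum_{i,j}N_{ij}x_ix_je^{(a_i+a_j)s}=0 .
$$
Suppose $\xi\ne0$, and let $a=\max\{a_i:\xi_i\ne0\}$. Only the first sum contributes to the coefficient of $e^{-2as}$, and its contribution is positive. This is impossible, so $\xi=0$.

Set $G_k=-H$ and $F_k=G_k-A_k$. On $O_k$ we have $\nabla U=-G_kx$ and $\nabla\hat U=F_kx$. Then (A.3) gives $\dot G_k=G_k^2$ and $\dot F_k=F_k^2$ on a subinterval, hence on $\mathcal I$ by analyticity. Integrating along rays gives $\hat U=\frac12x^{\mathsf T}F_kx$ on $O_k$.

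*Step 3: normalization.* Translate time so that $0\in\mathcal I$, and write $\mathsf R_M(t)=M(I-tM)^{-1}$. Whenever $O_k\ne\emptyset$, Step 2 gives
$$A_k=\mathsf R_{G_k(0)}-\mathsf R_{F_k(0)}.$$
Over these indices, let $\gamma$ be the largest eigenvalue of any $G_k(0)$, attained at $k_0$. Let $\hat\gamma$ be the largest eigenvalue of any $F_k(0)$. Since $G_k-F_k\succ0$, we have $\hat\gamma<\gamma$.

Every subsequential limit satisfies $\hat U(0,x)\le\frac12\hat\gamma|x|^2$. Therefore
$$\log\hat\varphi_0(x)\le\tfrac12\hat\gamma|x|^2+o(|x|^2).$$
Apply (A.2) with $\hat\gamma<c<\gamma$. The new $\hat\varphi_0$ is bounded. The identity
$$(1+ct)^{-2}\,\mathsf R_M\Big(\frac t{1+ct}\Big)=\mathsf R_{M-cI}(t)+\frac{c}{1+ct}I$$
shows that the new $A_{k_0}$ is $\mathsf R_{G_{k_0}(0)-cI}-\mathsf R_{F_{k_0}(0)-cI}$. The second term is regular for $t>0$. The first has the required pole at $t_*=1/(\gamma-c)$, with $\Pi$ the projection onto the top eigenspace of $G_{k_0}(0)$. ∎

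### A.3 Proof of Proposition 1

We use induction on $d+K$. For $d=0$, $\varphi$ is constant. Let $d\ge1$ and normalize as in Lemma 2. Then $\hat\varphi_t=P_t\hat\varphi_0$ extends holomorphically to $\{\operatorname{Re}t>0\}\times\mathbb C^d$, and it is positive at real points.

*Step 1: splitting at $t_*$.* Choose a path in the right half-plane from a point of $\mathcal I$ to a real point just below $t_*$. Let it avoid the finitely many singularities of the algebraic functions $w_k,\mu_k,\Sigma_k,A_k$ and $(\det\Sigma_k)^{-1/2}$. Continue $\rho^k/\hat\varphi$ meromorphically along this path. Differential identities persist under the continuation, in both directions.

Write $\tau=t_*-t=\zeta^n$, with $n$ chosen by Puiseux's theorem so that all these algebraic functions are meromorphic at $\zeta=0$. Take $\zeta>0$ at the end of the path.

Let $\mathcal R$ be the ring of functions that become holomorphic near $\{\zeta=0\}\times\mathbb R^d$ after multiplication by a power of $\zeta$. It is closed under $\partial_t$ and $\nabla$, and it contains $1/\hat\varphi$. Let $\Phi_k$ be the sum of the terms of $q_k$ with negative powers of $\zeta$. Then
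$$\rho^k/\hat\varphi\in e^{\Phi_k}\mathcal R,\qquad (\partial_t+\tfrac12\Delta)(\rho^k/\hat\varphi)=e^{\Phi_k}b_k\quad\text{with }b_k\in\mathcal R.$$
The equation for $\varphi$ says that $\sum_ke^{\Phi_k}b_k=0$.

Group the indices according to $\Phi_k$. For generic real $x$, distinct $\Phi_k$ remain distinct polynomials in $1/\zeta$. Lemma 1, applied to the field of germs meromorphic at $\zeta=0$, shows that each group sums to zero separately. Hence, for each group $S$, the function
$$\varphi^S=\sum_{k\in S}\rho^k/\hat\varphi$$
is a positive solution of the backward heat equation on $\mathcal I$.

If there are several groups, each $(\varphi^S,\hat\varphi)$ is an algebraic pair of smaller size. Applying the induction hypothesis to them in turn, on nested subintervals, proves the claim. We may therefore assume that all $\Phi_k$ equal one function $\Phi$. By Lemma 2,
$$\Phi=-\frac{|\Pi x|^2}{2\tau}+\ell\cdot x+\omega,$$
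where $\ell$ and $\omega$ are polynomials in $1/\zeta$ without constant term.

*Step 2: identifying $\Phi$.* We first show that $\Phi$ has real coefficients. By (H2) and continuation, for small $\zeta>0$ the function
$$\theta\mapsto\sum_kw_k\exp\big(\mu_k\cdot\theta+\tfrac12\theta^{\mathsf T}\Sigma_k\theta\big)$$
has real Taylor coefficients. For such $\zeta$ the $w_k$ are nonzero and the pairs $(\mu_k,\Sigma_k)$ are distinct. By linear independence, complex conjugation permutes these pairs. So for some $l$ we have $\overline{q_1}=q_l$ along a sequence $\zeta\downarrow0$, and hence coefficientwise. Thus $\overline\Phi=\Phi$.

Write $\varphi=e^\Phi\psi$ with $0\ne\psi\in\mathcal R$. Fix a real point where the leading coefficient of $\psi$ in $\zeta$ is nonzero. There, the spatial derivatives of $\log\psi$ are $O(1)$, while $\partial_t\log\psi$ and $\partial_t\nabla\log\psi$ are $O(1/\tau)$. The field $u=\nabla\log\varphi$ solves $\partial_tu+(u\cdot\nabla)u+\frac12\Delta u=0$. Substituting gives

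$$\dot\ell-\Pi\ell/\tau=O(|\ell|+1/\tau). \tag{A.6}$$

Let $y$ be the image under $\Pi$ of the coefficient of $1/\tau$ in $\ell$. Then $\ell-y/\tau$ also satisfies (A.6). If it had a nonzero leading term $\ell_0\tau^{-\beta}$, with $\beta>0$, we would get $\beta\ell_0=\Pi\ell_0$. This forces $\beta=1$ and $\Pi\ell_0=\ell_0$, contrary to the choice of $y$. So $\ell=y/\tau$.

Since $y$ is real, we may translate space so that $y=0$. The heat equation then gives $\dot\omega=O(1/\tau)$, so $\omega=0$. Hence $\Phi=-|\Pi x|^2/(2\tau)$.

*Step 3: polynomial dependence on one variable.* Let $r=\operatorname{rank}\Pi$. The heat equation now reads

$$\big(\tau\partial_\tau+\Pi x\cdot\nabla+\tfrac r2\big)\psi=\tfrac\tau2\Delta\psi. \tag{A.7}$$

Consider any nonzero solution of (A.7) in $\mathcal R$, with leading term $\tau^\nu\psi_0(x)$. Comparing leading terms gives $\Pi x\cdot\nabla\psi_0=-(\nu+\frac r2)\psi_0$, that is,
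$$\psi_0(e^{-s\Pi}x)=e^{(\nu+r/2)s}\psi_0(x).$$
The left side stays bounded as $s\to\infty$, so $\nu\le-r/2$.

Choose orthonormal coordinates whose first axis lies in the range of $\Pi$. The operator $\tau\partial_1$ maps solutions of (A.7) to solutions, and raises the leading exponent by at least one. Therefore $(\tau\partial_1)^N\psi=0$ for large $N$. Continuing back to $\mathcal I$ and writing $x=(x_1,x')$, we find
$$\varphi=e^{-x_1^2/(2\tau)}\,Q(t,x),$$
where $Q$ is a polynomial in $x_1$ with coefficients smooth in $(t,x')$.

*Step 4: a second splitting, or a lower dimension.* The function $(\partial_t-\frac12\Delta)(\rho^k/\varphi)$ is $\rho^ke^{x_1^2/(2\tau)}$ times a rational function of $x_1$. These functions sum to zero over $k$. Group the indices according to $\partial_1q_k$. For generic $(t,x')$, Lemma 1 with $\mathbb F=\mathbb C(x_1)$ shows that each group sums to zero, and by continuity this holds everywhere.

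If there are several groups, pick one, $S$. Then $(\varphi,\sum_{k\in S}\rho^k/\varphi)$ is an algebraic pair of smaller size, and induction applies.

If there is one group, then $\rho$ is $e^{q_1}$ times a positive function of $(t,x')$. For real $(t,x')$ it therefore has no complex zeros in $x_1$. Since $\hat\varphi$ is entire, neither does $Q$. So $Q$ does not depend on $x_1$, and
$$\varphi=\tau^{-1/2}e^{-x_1^2/(2\tau)}\,\varphi'(t,x'),$$
where $\varphi'$ is a positive backward solution in $d-1$ variables.

Integrate the equation $\partial_t\rho+\nabla\cdot(\rho\nabla\log\varphi)=\frac12\Delta\rho$ over $x_1$. The marginal $\rho'$ solves the same equation with drift $\nabla\log\varphi'$. Equivalently, $\rho'/\varphi'$ solves the forward heat equation. Thus $(\varphi',\rho'/\varphi')$ is an algebraic pair in dimension $d-1$, of size at most $K$. Induction completes the proof. ∎

### A.4 Proof of Theorem 1

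**(a)$\Rightarrow$(b).** The moments of $\rho_t^*$ are polynomials in $t$, because $\rho_t^*$ is the law of $(1-t)x_0+tx_1+\sqrt{t(1-t)}\,Z$ with $Z$ an independent standard Gaussian. The moments of a $K$-term mixture are polynomials in its parameters, and they determine it among all measures.

By Hilbert's basis theorem, equality of all these moments is equivalent to finitely many polynomial equations. Hence the set of tuples $(t,(w_k,\mu_k,\Sigma_k)_{k\le K})$ representing $\rho_t^*$, with repeated components allowed, is semialgebraic. Its projection $\mathcal T_K$ is semialgebraic and infinite, so it contains an interval. On this interval the projection has a semialgebraic section, which is analytic and algebraic on a subinterval (Bochnak et al., 1998). There, the pair (2) is algebraic.

Apply Proposition 1, and then apply it to the time-reversed pair. Near some $t_0\in(0,1)$ we obtain finite sums of Gaussian solutions

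$$\varphi=\sum_a\varphi^a,\qquad\hat\varphi=\sum_b\hat\varphi^b. \tag{A.8}$$

It remains to extend (A.8) to the endpoints. Let $-G_a$ and $F_b$ be the Hessians of $\log\varphi^a$ and $\log\hat\varphi^b$ at $t_0$, and put $s=t-t_0$. All these Gaussian solutions extend to the open interval $\mathcal J$ on which every $I-sG_a$ and $I-sF_b$ is positive definite. By analyticity, (A.8) holds on $\mathcal J\cap(0,1)$.

There $\varphi^a\hat\varphi^b\le\rho_t^*$, so $\varphi^a\hat\varphi^b$ is a multiple of a Gaussian density. By (H2) it has constant mass and polynomial mean. Its covariance is
$$\big(\mathsf R_{G_a}(s)-\mathsf R_{F_b}(s)\big)^{-1}=(I-sF_b)(G_a-F_b)^{-1}(I-sG_a).$$
If $\mathcal J$ had an endpoint $t_1\in[0,1]$, one of these covariances would be singular at $t_1$. By weak continuity, $\rho_{t_1}^*$ would dominate a positive multiple of a degenerate Gaussian. This is impossible, since $\rho_{t_1}^*$ has a density.

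So $\mathcal J\supset[0,1]$. Letting $t\to1$ and $t\to0$ in (A.8) gives (b).

**Factorization of (4) implies optimality.** If (4) factorizes, then multiplying it by $p$ gives a coupling of $\rho_0,\rho_1$ of product form. So (4) equals $f(x)g(y)$. Apply $P_t$ in $x$ and $P_{1-t}$ in $y$. Setting $y=x$ gives $\rho_t^\lambda=\rho_t^*$. Differentiating in $y$ first and then setting $y=x$ gives $\rho_t^\lambda u_t^\lambda=\rho_t^*u_t^*$.

**(b)$\Rightarrow$(c).** Write $f=\sum_bf_b$ and $g=\sum_ag_a$. Each $f_b\,p\,g_a\le\pi^*$ is integrable, so it equals $w_{ab}$ times a nondegenerate Gaussian density. Having product form, this density is the optimal coupling of its marginals. By uniqueness of mixture representations, those marginals are a component $i$ of $\rho_0$ and a component $j$ of $\rho_1$.

Let $\lambda_{ij}$ be the sum of the corresponding $w_{ab}$. Then $\lambda$ is a plan for which (4) equals $f(x)g(y)$, so $u^\lambda$ is optimal.

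**The remaining claims.** The implication (c)$\Rightarrow$(d) follows from (3), and (d)$\Rightarrow$(a) follows because $[0,1]$ is uncountable.

Distinct pairs $(i,j)$ have distinct polynomial paths of means and covariances. At a generic time the $\rho_{t|ij}$ are therefore linearly independent, so at most one plan satisfies $\rho^\lambda=\rho^*$. If $u^\lambda$ is optimal, then (b) holds, and $\lambda$ must be the plan just constructed. Hence (4) factorizes. ∎

### A.5 Proofs of Corollaries 1 and 2

*Corollary 1.* Write $g$ and $f$ as sums of $m$ and $n$ pairwise non-proportional Gaussian functions. Since $P_1$ is injective, the terms of $P_1g$ are also non-proportional.

All terms in the expansion of $\rho_0=f\,P_1g$ are positive. Its components therefore correspond to the sumset of an $m$-element set and an $n$-element set in the real vector space of quadratic polynomials modulo constants. Hence $m+n-1\le N_0\le mn$, and likewise for $N_1$. This gives
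$$N_1\le mn\le\tfrac14(m+n)^2\le\tfrac14(N_0+1)^2,$$
and the other bound is symmetric. ∎

*Corollary 2.* It suffices to approximate two finitely supported laws, with atoms $x_b$ and $y_a$. By Sinkhorn's matrix scaling theorem, they have a coupling with masses $d_b\,p(x_b,y_a)\,c_a$, where $c_a,d_b>0$. Put
$$f=\sum_bd_b\,\mathcal N(x_b,\delta I),\qquad g=\sum_ac_a\,\mathcal N(y_a,\delta I).$$
After normalization, $fpg$ is a GMM whose marginals satisfy (b). Since $p$ is bounded and continuous, it converges to the discrete coupling as $\delta\to0$, weakly and with second moments. ∎

### A.6 Proof of Theorem 2

For (i), an affine $T$ maps the components of $\rho_0$ onto those of $\rho_1$, and it is the Brenier map for each such pair. The corresponding plan gives the optimal flow and velocity.

For the rest we use two results.

- Between positive real-analytic densities on $\mathbb R^d$, the Brenier map $T=\nabla\phi$ is a smooth diffeomorphism (Cordero-Erausquin and Figalli, 2019). It is real-analytic by elliptic regularity (Morrey, 1958).
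- If $n\ge1$ and the real-analytic functions $y_1,\dots,y_n$ on $\mathbb R^d$ are $\mathbb Q$-linearly independent modulo constants, then (Ax, 1971, Theorem 3)

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+1. \tag{A.9}$$

**Proof of (ii).** Suppose $\mathcal T$ is infinite. Put
$$D(t)=\frac{\det\big((1-t)I+t\nabla T(x)\big)}{\rho_0(x)}=\sum_{i=0}^da_i(x)\,t^i .$$
Let $L$ be the field generated over $\mathbb C$ by the coordinates of $x$ and $T(x)$ and by the $a_i$. Let $\mathcal Q\subset L$ be the space of real polynomials of degree at most two in $(x,T(x))$. For $t\in\mathcal T$, the change of variables formula gives a finite sum

$$\frac1{D(t)}=\rho_t^*\big((1-t)x+tT(x)\big)=\sum_ke^{q_{t,k}},\qquad q_{t,k}\in\mathcal Q. \tag{A.10}$$

For a finite-dimensional $\mathbb Q$-subspace $V$ of $\mathcal Q/\mathbb R$, set
$$\delta(V)=\operatorname{trdeg}_LL(e^V)-\dim V.$$
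By (A.9), $\delta(V)\ge-\operatorname{trdeg}_{\mathbb C}L$, so some $V$ minimizes $\delta$. By minimality, if $z_1,\dots,z_m\in\mathcal Q$ are $\mathbb Q$-independent modulo $V$ and the constants, then $e^{z_1},\dots,e^{z_m}$ are algebraically independent over $L(e^V)$.

Fix $t\in\mathcal T$. Choose such $z_i$ so that each $q_{t,k}$ is an integer combination of them modulo $V$ and the constants. Then (A.10) expresses an element of $L$ as a Laurent polynomial in the $e^{z_i}$ over $L(e^V)$. The coefficient of each monomial that occurs is a sum of positive functions, so it is nonzero. Thus only the constant monomial occurs, and every $q_{t,k}$ lies in $V$ modulo constants.

Let $y_1,\dots,y_n$ represent a basis of $V$, and let
$$B=\mathbb C[a_0,\dots,a_d,e^{\pm y_1},\dots,e^{\pm y_n}].$$
Some power of each $e^{q_{t,k}}$ lies in $B$, so $1/D(t)$ is integral over $B$. Since $D(t)\in B$, multiplying an integral equation by a power of $D(t)$ shows that $1/D(t)\in B$. So $D(t)$ is a unit of $B$ for every $t\in\mathcal T$.

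Let $X$ be the affine variety with coordinate ring $B$. By Chevalley's theorem, the set of $t\in\mathbb C$ for which $D(t)$ vanishes somewhere on $X$ is finite or cofinite. It omits the infinite set $\mathcal T$, so it is finite.

Evaluation at $x\in\mathbb R^d$ is a point of $X$, and each eigenvalue $\eta\ne1$ of $\nabla T(x)$ gives the root $t=1/(1-\eta)$. So the eigenvalues of $\nabla^2\phi$ take only finitely many values on $\mathbb R^d$. By continuity, $\Delta\phi$ is constant. The entries of $\nabla^2\phi$ are then bounded harmonic functions, hence constant, and $T$ is affine. ∎

**Proof of (iii).** Suppose $t\in\mathcal T\cap(0,1)$. Write $y=T(x)$ and $z=(1-t)x+ty$.

First assume that $x$ and $y$ are algebraically dependent. Then $\mathbb C(x,y)$ has transcendence degree one and contains $T'$. By (A.9), exponentials of elements of $\mathcal Q$ that are distinct modulo constants are linearly independent over this field. Comparing coefficients in $\rho_0(x)=T'\rho_1(y)$ shows that $T'$ is constant, contrary to hypothesis.

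So $x$ and $y$ are algebraically independent. Abbreviate $R_0=\rho_0(x)$, $R_1=\rho_1(y)$ and $R_t=\rho_t^*(z)$. Since $R_0\,dx=R_1\,dy=R_t\,dz$,

$$\frac1{R_t}=\frac{1-t}{R_0}+\frac t{R_1}. \tag{A.11}$$

Let $\mathcal E$ be the field generated over $\mathbb C$ by the Gaussian terms of these three mixtures. Let $n$ be the $\mathbb Q$-rank of their exponents modulo constants.

If $\operatorname{trdeg}\mathcal E=n$, there is a derivation of $\mathcal E$ that multiplies each term $e^q$ by the coefficient of $xy$ in $q$. It kills $R_0$ and $R_1$. It does not kill $R_t$, since the coefficients there are all negative. This contradicts (A.11). Hence $\operatorname{trdeg}\mathcal E\le n-1$, and (A.9) shows that $x$ and $y$ are algebraically independent over $\mathcal E$.

For each mixture $R_i$, let $\bar a_i$ and $v_i$ be the mean and variance of the component precisions under the posterior weights at its argument. They belong to $\mathcal E$. Apply the derivation
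$$\partial=R_0^{-1}\frac d{dx}=R_1^{-1}\frac d{dy}=R_t^{-1}\frac d{dz}$$
to (A.11). We have $\partial(1/R_0)\in x\,\bar a_0/R_0^2+\mathcal E$, and similarly for $R_1$ and $R_t$. Comparing the coefficients of $x$ and of $y$ gives
$$\bar a_0/R_0^2=\bar a_t/R_t^2=\bar a_1/R_1^2.$$

Apply $\partial$ to the two outer expressions. The right one gives an element of $\mathcal E+\mathcal Ey$. In the left one, the coefficient of $x$ is $(2\bar a_0^2-v_0)/R_0^3$. Hence $v_0=2\bar a_0^2$ identically.

As $x\to\infty$, the posterior weights concentrate on one component. So $v_0\to0$, while $\bar a_0$ has a positive limit. This is a contradiction. ∎
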